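# Exact Coupling for Repeatedly Released Federated Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Anytime-valid inference treats the synchronized models of Local SGD as a sequence that is watched indefinitely. We ask what this sequence reveals, and in particular whether it reveals that training was federated. For smooth M-estimation with polynomially growing communication intervals, we prove a zero–one law. The releases of two federations can either be coupled to be *identical* after a finite random round, or have mutually singular laws from every round onward. A complete list of invariants decides which case holds. Two sharp thresholds follow, in terms of the number $E_m$ of local steps and the effective step size $\gamma_m$ in round $m$. When the leading client drift is nonzero, Local SGD can be made eventually identical to centralized SGD if and only if $\sum_m E_m\gamma_m^2<\infty$, and we find the exact order of the tail of the optimal coupling time. When the gradient noise is skewed, it can be made eventually identical to a Gaussian sequence if and only if $\sum_m E_m^{-1}<\infty$. No schedule satisfies both conditions.

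## 1 Introduction

Local SGD saves communication by letting clients take many gradient steps between synchronizations (McMahan et al., 2017; Stich, 2019). With heterogeneous clients, these steps bias the synchronized model. Wang et al. (2022) measure the effect by the average drift at the optimum, and Mangold et al. (2025) compute its leading term.

Statistical analyses approximate selected functions of the training path. Li et al. (2022) prove a functional central limit theorem for averages of synchronized iterates. Bonnerjee et al. (2025) couple partial sums to those of a Gaussian autoregression, with a polynomially growing error, under a fixed synchronization period. Levin et al. (2026) allow growing communication intervals in linear problems and bound the convex distance from a single iterate to a Gaussian law.

The closest work is Anonymous (2026), which extends the time-uniform inference of Xie et al. (2024) to Local SGD. It approximates partial sums by Brownian motion on the variance clock $v_T=\sum_{m<T}E_m^{-1}$, with error $o_{\rm a.s.}(\sqrt{v_T})$. For smooth objectives with $\gamma_m\asymp m^{-a}$ and $E_m\asymp m^b$, it requires $b<2a-1$. Client drift then disappears from the limiting law of the average.

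An observer who monitors every release has much more than the average. Can such an observer tell that the clients trained locally? More generally, which properties of a federation survive in its late releases?

Theorem 1 answers both questions. Two federations have eventually identical releases, under a suitable coupling, exactly when they share a minimizer, finitely many gradient cumulants and their first derivatives, and a noiseless drift up to a square-summable error. Otherwise they can be distinguished without error. Corollary 1 shows that $b<2a-1$ is precisely the range in which a nonzero leading drift is invisible to *every* statistic of the late releases. Corollary 2 shows that, for skewed noise, the variance clock decides whether the releases can be made exactly Gaussian. These results control the entire infinite path in total variation and have matching converses. They require stronger moment and smoothness conditions than the approximations above.

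The passage from single rounds to paths follows Kakutani (1948) and Kabanov et al. (1977). We also use Edgeworth expansions (Bhattacharya & Ranga Rao, 1976) and the device of splitting off a smooth component of the sample law (Bally & Caramellino, 2016). Related expansions appear in the entropic central limit theorem (Bobkov et al., 2013) and in diffusion limits of Markov experiments (Konakov et al., 2014). For centralized SGD on a scalar quadratic, information about curvature is known to grow like $\sum_m\gamma_m$; see Belomestny et al. (2026).

The difficulty specific to Local SGD is that each release depends nonlinearly on a growing number of samples. Lemma 3 shows that the local trajectories, apart from a deterministic shift, change its law by only $O(\gamma_m)$ in Hellinger distance, however fast $E_m$ grows polynomially.

Section 2 states the results and gives examples. Appendix A contains the proofs.

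## 2 Methodology

### 2.1 Problem setup

A *federation* consists of weights $p_1,\dots,p_K>0$ summing to one, data laws $\mathcal P_k$, losses $f_k(x;\xi)$ on $\mathbb R^d$, and an initial model. Put $f_k(x)=\mathbb Ef_k(x;\xi^k)$, and let $x^\star$ minimize $f=\sum_kp_kf_k$.

Synchronization times are $t_m=\sum_{j<m}E_j$. In round $m$, each client starts from the release $X_m$ and runs
$$x^k_{t+1}=x^k_t-\eta_m\nabla f_k(x^k_t;\xi^k_t),\qquad t_m\le t<t_{m+1},\qquad \eta_m=\gamma_m/E_m,$$
with independent samples $\xi^k_t\sim\mathcal P_k$. The next release $X_{m+1}$ is the $p$-weighted average of the endpoints.

*Centralized SGD* synchronizes after every step and is observed at the same times $t_m$. Equivalently, it is the one-client federation with loss $\sum_kp_kf_k(x;\xi^k)$. We denote its releases by $X^{\rm c}_m$.

**Definition 1 (Merging and separation).** For random sequences $X$ and $X'$, let $\mathrm{TV}_n$ be the total variation distance between the laws of $(X_m)_{m\ge n}$ and $(X'_m)_{m\ge n}$. The sequences *merge* if $\mathrm{TV}_n\to0$. They *separate* if $\mathrm{TV}_n=1$ for every $n$.

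Let $\tau=\inf\{n:X_m=X_m'\text{ for all }m\ge n\}$. Every coupling satisfies $\mathbb P(\tau>n)\ge\mathrm{TV}_n$. By the maximal coupling theorem, one coupling attains equality for all $n$ (Goldstein, 1979; Thorisson, 2000, Chapter 4). Thus two sequences merge exactly when they can be coupled to be eventually identical almost surely.

### 2.2 Exact coupling

Let $\kappa_r(x)$ be the $r$th cumulant tensor of the aggregated gradient $\sum_kp_k\nabla f_k(x;\xi^k)$. Then $\kappa_1=\nabla f$, the Hessian is $G=\nabla\kappa_1(x^\star)$, and the noise covariance is $S=\kappa_2(x^\star)$.

**Assumption 1 (Local regularity).** We have $\nabla f(x^\star)=0$, $G\succ0$ and $S\succ0$. The sample losses are $C^3$ on a closed ball $\mathcal B$ about $x^\star$, and
$$L_k(\xi^k)=\sup_{x\in\mathcal B}\max_{j=1,2,3}\|\nabla^jf_k(x;\xi^k)\|$$
has finite moments of all orders.

**Assumption 2 (A continuous component).** There are $\varrho>0$ and an invertible matrix $V$ with the following property. For each $j\le d$, some client $k_j$ satisfies
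$$\mathcal P_{k_j}\ge\varrho\,\mathrm{Law}\{T_j(U,W_j)\},$$
where $T_j$ is measurable, $U$ is uniform on $(0,1)$, and $W_j$ is an independent auxiliary variable. The function $h_j(x,u,w)=p_{k_j}\nabla f_{k_j}(x;T_j(u,w))$ is $C^2$ in $(x,u)\in\mathcal B\times(0,1)$. Uniformly in $(x,u,w)$, the derivatives $\partial_u^2h_j$ and $\partial_x\partial_uh_j$ are bounded, and
$$\|V\partial_uh_j-\mathbf e_j\|\le 1/(2d),\tag{1}$$
where $\mathbf e_j$ is the $j$th coordinate vector.

**Assumption 3 (Schedule).** The schedule is deterministic, with $\gamma_j\asymp\gamma_m$ and $E_j\asymp E_m$ uniformly for $m\le j\le2m$. Moreover, $\sum_m\gamma_m^2<\infty$, and $\min(m\gamma_m,E_m)\ge m^\epsilon$ for some $\epsilon>0$ and all large $m$.

**Assumption 4 (Consistency).** $X_m\to x^\star$ in probability.

Assumption 2 asks only that a small part of the data can move the gradient continuously in $d$ independent directions. Section 2.4 verifies it for generalized linear models. Assumption 3 includes $\gamma_m\asymp m^{-a}$ and $E_m\asymp m^b$ for every $a\in(1/2,1)$ and $b>0$, with or without logarithmic factors.

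For rates we also use
$$\mathbb E\|X_m-x^\star\|^2=O(\gamma_m).\tag{2}$$
This is part of Assumption 4 in Anonymous (2026). Proposition 2 there derives it from global strong convexity and global mean-square Lipschitz gradients, by an argument that does not use the growth of $E_m$.

Write $\Phi_m(x)=x-\gamma_mF_m(x)$ for the result of round $m$ when it starts at $x$ and uses exact client gradients. The *noiseless trajectory* is $\mu_{m+1}=\Phi_m(\mu_m)$, started at $x^\star$ in any sufficiently late round. Primes refer to a second federation, which may have a different number of clients. Fix an integer $R\ge2+6/\epsilon$.

**Theorem 1 (Classification of release sequences).** *Let two federations use the same schedule and satisfy Assumptions 1–4. Their releases merge if all of the following hold, and separate otherwise.*

1. *$x^\star=x'^\star$, and $\kappa_r(x^\star)=\kappa'_r(x^\star)$ for every $r\ge2$ with $\sum_mE_m^{2-r}=\infty$.*
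2. *$\nabla\kappa_r(x^\star)=\nabla\kappa'_r(x^\star)$ for every $r\ge1$ with $\sum_m\gamma_mE_m^{1-r}=\infty$.*
3. *$\sum_mE_m\|F_m(\mu_m)-F'_m(\mu_m)\|^2<\infty$.*

*When they merge, for any sufficiently small ball $B$ about $x^\star$ and all large $n$,*
$$\mathrm{TV}_{4n}^2\le C\Big\{\sum_{m\ge n}\Delta_m+\mathbb P(X_n\notin B)+\mathbb P(X'_n\notin B)\Big\},\tag{3}$$
*where, with cumulants evaluated at $x^\star$,*
$$\Delta_m=\gamma_m^2+E_m\|F_m(\mu_m)-F_m'(\mu_m)\|^2+\sum_{r=2}^RE_m^{2-r}\|\kappa_r-\kappa_r'\|^2+\sum_{r=1}^R\gamma_mE_m^{1-r}\|\nabla\kappa_r-\nabla\kappa_r'\|^2.$$

The first two conditions always force $G=G'$ and $S=S'$. To compare Local SGD with centralized SGD, define
$$\beta=\sum_kp_k\nabla^2f_k(x^\star)\nabla f_k(x^\star),\qquad w_n=\sum_{m\ge n}E_m\gamma_m^2.$$
The vector $\beta$ governs the leading bias in Mangold et al. (2025), and $\|F_m(x^\star)\|$ is the average drift at the optimum of Wang et al. (2022).

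**Corollary 1 (Exact centralization).** *Let $X$ satisfy Assumptions 1–4, and let $X^{\rm c}$ satisfy Assumption 4. They merge if $\sum_mE_m\|F_m(x^\star)\|^2<\infty$ and separate otherwise. In particular, they merge whenever*
$$\sum_mE_m\gamma_m^2<\infty,\tag{4}$$
*and (4) is necessary when $\beta\ne0$. If $\beta\neq0$, (4) holds, and both sequences satisfy (2), then the optimal coupling has*
$$\mathbb P(\tau>n)=\mathrm{TV}_n\asymp\sqrt{w_n}.$$

For polynomial schedules, (4) is $b<2a-1$ and the rate is $n^{-(2a-1-b)/2}$.

Next, take independent $Z_m\sim N(0,I_d)$ and define a Gaussian sequence, started on the noiseless trajectory, by
$$X^{\rm g}_{m+1}-\mu_{m+1}=(I-\gamma_mG)(X^{\rm g}_m-\mu_m)-\gamma_mE_m^{-1/2}S^{1/2}Z_m.\tag{5}$$

**Corollary 2 (Exact Gaussianity).** *Let Assumptions 1–4 hold, and put $v_\infty=\sum_mE_m^{-1}$.*

*(a) If $v_\infty<\infty$, then $X$ merges with $X^{\rm g}$. Under (2), $\mathrm{TV}_n^2\le C\sum_{m\ge n}(E_m^{-1}+\gamma_m^2)$.*

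*(b) If $v_\infty=\infty$ and $\kappa_3(x^\star)\ne0$, then $X$ merges with no Gaussian sequence.*

By Cauchy–Schwarz,
$$\Big(\sum_{m<T}\gamma_m\Big)^2\le v_T\sum_{m<T}E_m\gamma_m^2,$$
and the left side diverges. Hence, when $\beta\ne0$ and $\kappa_3(x^\star)\ne0$, no schedule in Assumption 3 makes the releases both exactly centralized and exactly Gaussian.

### 2.3 Consequences for anytime-valid inference

**Corollary 3 (Transfer of time-uniform coverage).** *Suppose $X$ merges with $X'$. Apply any measurable rule to the releases in rounds $n,\dots,T$, producing regions $\mathcal C_T$ from $X$ and $\mathcal C'_T$ from $X'$. For every $T_0\ge n$,*
$$\big|\mathbb P(\forall T\ge T_0:x^\star\in\mathcal C_T)-\mathbb P(\forall T\ge T_0:x^\star\in\mathcal C_T')\big|\le\mathrm{TV}_n.$$
*Under the optimal coupling, $\sum_{m\le T}(X_m-X'_m)$ is eventually constant almost surely.*

The first statement follows from the definition of $\mathrm{TV}_n$, and the second from $\tau<\infty$. Under (2) and (4), any such confidence sequence for centralized SGD therefore applies unchanged to Local SGD, with coverage loss $O(\sqrt{w_n})$. The rule may use batch means, self-normalization or data-dependent boundaries. The same bound limits the power minus the size of any test for local training based on these releases.

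Theorem 1 requires growing communication intervals. Under a stronger condition on the noise, the upper bound extends to arbitrary schedules and objectives.

**Proposition 1 (Arbitrary schedules).** *Let $\mathcal L_k(x)$ be the law of $\nabla f_k(x;\xi^k)$. Suppose that $H(\mathcal L_k(x),\mathcal L_k(y))\le L_0\|x-y\|$ for all $x,y,k$, where $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. Suppose also that $\mathbb E\|\nabla f_k(x^k_t;\xi^k_t)\|^2\le M_0^2$ along Local SGD. If centralized SGD is started from $X_n$ in round $n$, then*
$$\mathrm{TV}_n\le20L_0M_0\sqrt{Kw_n}.$$

This statement uses none of Assumptions 1–4. By convexity of $H^2$, its Hellinger condition holds when independent $N(0,s^2I)$ noise is added to mean-square Lipschitz gradients.

### 2.4 Examples

**Example 1 (Polynomial schedules).** Let $\gamma_m\asymp m^{-a}$ and $E_m\asymp m^b$. The invariants include $\kappa_r(x^\star)$ for $r\le2+1/b$ and $\nabla\kappa_r(x^\star)$ for $r\le1+(1-a)/b$. Given these, expansion (7) below shows that condition 3 is automatic for $b<2a-1$ and is equivalent to $\beta=\beta'$ for $2a-1\le b<4a-1$. For $b>1/2$ this gives the following complete lists.

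| Range | Releases merge exactly when these agree |
|---|---|
| $b<2a-1$ | $x^\star,\ G,\ S,\ \kappa_3(x^\star)$ |
| $2a-1\le b\le1$ | $x^\star,\ G,\ S,\ \kappa_3(x^\star),\ \beta$ |
| $1<b<4a-1$ | $x^\star,\ G,\ S,\ \beta$ |

**Example 2 (Generalized linear models).** Consider Gaussian linear, logistic or Poisson regression with nondegenerate Gaussian covariates $z$ and loss $\psi(z^\top x)-yz^\top x$. Assumption 1 holds. At $z=0$, the Jacobian of the gradient with respect to $z$ is $\{\psi'(0)-y\}I$.

The law of $(z,y)$ dominates a multiple of a product law, with $z$ uniform on a small cube about zero and $y$ concentrated near some $y_0\ne\psi'(0)$. Let $U$ parametrize the $j$th coordinate of the cube, and let $W_j$ contain $y$ and the other coordinates. Assumption 2 then holds with $V$ a multiple of $I$.

**Example 3 (Both thresholds).** Take two equally weighted scalar least-squares clients. Their centered Gaussian covariates have variances $1$ and $3$, their slopes are $3$ and $-1$, and their errors are standard normal. Then (2) holds, $x^\star=0$, $\beta=3$ and $\kappa_3(x^\star)=9/2$. With $a=0.9$ and $b>0$, the releases merge with centralized SGD exactly when $b<0.8$, and with a Gaussian sequence exactly when $b>1$.

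## 3 Conclusion

Under Assumptions 1–4, two federations have either eventually identical or perfectly distinguishable releases, and Theorem 1 determines which. The series $\sum_mE_m\gamma_m^2$ governs the visibility of client drift, while the variance clock governs the visibility of skewness.

The classification assumes full participation, deterministic and polynomially growing intervals, and a continuous component in the data. For bounded or logarithmic intervals we prove only the upper bound in Proposition 1. The results concern synchronized models and do not limit what can be learned from early releases or individual client messages.

## A Theoretical details

Constants $c,C>0$ may depend on the federations and the schedule, but not on the round or its starting point. All statements concern sufficiently late rounds. A quantity is *negligible* if it is $O(m^{-q})$ for every $q$. We write $\|\cdot\|_q$ for the $L^q$ norm.

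The Hellinger distance $H$ is a metric that does not increase under measurable maps, and $\mathrm{TV}\le\sqrt2H$. Its square is jointly convex and subadditive over products.

### A.1 Consequences of Assumption 3

Comparability on $[m,2m]$ implies that $E_m$ grows at most polynomially. Together with square summability, it gives $\gamma_m=O(m^{-1/2})$. Our choice of $R$ gives $E_m^{2-R}\le m^{-6}$, so only orders $r\le R$ occur in Theorem 1.

If $u_j\ge0$, $s\ge0$, and $u_{j+1}\le(1-c\gamma_j)u_j+\gamma_js$ for $m/2\le j<m$, then
$$u_m\le s/c+e^{-c'm^\epsilon}u_{\lceil m/2\rceil}.\tag{6}$$

### A.2 Decompositions

Let $\lambda=\lambda_{\min}(G)$ and $M=1+\max_k\mathbb EL_k$. Choose a closed ball $B$ about $x^\star$, inside the interior of $\mathcal B$, with radius $r_0\le\lambda/(8M)$ and with $\kappa_2\succeq S/2$ on $B$. Two federations with the same minimizer use a common ball.

Let $\Gamma_m(x)$ be the random output of round $m$ started at $x\in B$, and let $P_m(x)$ be its law. The noiseless local paths satisfy $y^k_t=x-(t-t_m)\eta_m\nabla f_k(x)+O(\gamma_m^2)$ and $\nabla_xy^k_t=I+O(\gamma_m)$. Since $F_m(x)=E_m^{-1}\sum_{t,k}p_k\nabla f_k(y^k_t)$, uniformly on $B$,
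$$\begin{aligned}F_m&=\nabla f-\tfrac12\gamma_m(1-E_m^{-1})\sum_kp_k\nabla^2f_k\nabla f_k+O(\gamma_m^2),\\ \nabla F_m&=\nabla^2f+O(\gamma_m).\end{aligned}\tag{7}$$
Here and below, sums over $t$ run over one round.

Put $\varepsilon_k(x;\xi)=\nabla f_k(x;\xi)-\nabla f_k(x)$, and define
$$N_m(x)=E_m^{-1/2}\sum_{t,k}p_k\varepsilon_k(x;\xi^k_t),\qquad \widetilde N_m(x)=E_m^{-1/2}\sum_{t,k}p_k\{\nabla f_k(x^k_t;\xi^k_t)-\nabla f_k(y^k_t)\}.$$
Then
$$\Gamma_m(x)=\Phi_m(x)-\gamma_mE_m^{-1/2}\widetilde N_m(x).\tag{8}$$

Let $\theta_m(x)=(\theta_1,\dots,\theta_R)$, where
$$\theta_1=-\sqrt{E_m}\,\Phi_m(x)/\gamma_m,\qquad\theta_r=E_m^{1-r/2}\kappa_r(x)\quad(r\ge2).$$
These are the first $R$ cumulants of $\theta_1+N_m(x)$.

Finally, let $\Omega_m$ be the event that $E_m^{-1}\sum_tL_k(\xi^k_t)\le M$ for all $k$ and
$$\Big\|E_m^{-1}\sum_{t,k}p_k\nabla^2f_k(x^\star;\xi_t^k)-G\Big\|\le\frac\lambda8,\qquad E_m^{-1/2}\|N_m(x^\star)\|\le\frac{\lambda r_0}4.$$
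Rosenthal's inequality shows that $\mathbb P(\Omega_m^c)$ is negligible. Within a single round we often omit $m$ and $x$.

### A.3 Technical lemmas

**Lemma 1 (Localization).** *The map $\Phi_m$, and on $\Omega_m$ the map $\Gamma_m$, send $B$ into itself and are $(1-\lambda\gamma_m/2)$-Lipschitz there. Moreover, $\|\mu_m-x^\star\|\le C\gamma_m$, and*
$$\sup_{x\in B}\|\mathbf 1_{\Omega_m}\{\widetilde N_m(x)-N_m(x)\}\|_4\le C\gamma_m.\tag{9}$$

*Proof.* On $\Omega$, induction gives $\|x^k_t-x\|\le M\gamma$. Expanding the products in
$$\nabla\Gamma=\sum_kp_k\prod_t\{I-\eta\nabla^2f_k(x_t^k;\xi_t^k)\}$$
gives $\|\nabla\Gamma-(I-\gamma G)\|\le\lambda\gamma/4+C\gamma^2$. Also, $\|\Gamma(x^\star)-x^\star\|\le\lambda r_0\gamma/4+C\gamma^2$. These bounds prove contraction and invariance.

For $\Phi_m$, use (7), which also gives $\|\Phi_m(x^\star)-x^\star\|\le C\gamma_m^2$. The bound on $\mu_m$ follows from (6).

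Next,
$$\widetilde N-N=E^{-1/2}\sum_{t,k}p_k\{\varepsilon_k(x^k_t;\xi^k_t)-\varepsilon_k(x;\xi^k_t)\}+E^{-1/2}\sum_{t,k}p_k\{\nabla f_k(x^k_t)-\nabla f_k(y^k_t)\}.$$
In the noise sums, insert the predictable indicators $\mathbf 1\{\|x^k_t-x\|\le M\gamma\}$, which equal one on $\Omega$. Burkholder's inequality bounds the first term in $L^4$ by $C\gamma$. On $\Omega$, the local recursions and Gronwall's inequality give
$$\max_t\|x^k_t-y^k_t\|\le2\eta\max_t\Big\|\sum_{s<t}\varepsilon_k(x^k_s;\xi^k_s)\Big\|.$$
The right side has $L^4$ norm at most $C\eta\sqrt E$. The second term is therefore bounded by $C\eta E=C\gamma$. ∎

Set
$$e_m=X_m-\mu_m,\qquad\sigma_m^2=\gamma_m/E_m,\qquad\mathcal E_n=\{X_n\in B\}\cap\bigcap_{m\ge n}\Omega_m.$$
On $\mathcal E_n$, all releases from round $n$ onward lie in $B$. Furthermore,
$$\mathbb P(\mathcal E_n^c)\le\mathbb P(X_n\notin B)+C\gamma_n^2\longrightarrow0.\tag{10}$$

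**Lemma 2 (Size of the fluctuations).** *For $m\ge2n$, $\|\mathbf 1_{\mathcal E_n}e_m\|_4\le C\sigma_m$. Consequently, $X_m\to x^\star$ almost surely. For $v\ne0$, $s>0$ and any deterministic $c_m$,*
$$\limsup_m\mathbb P(|v^\top e_m-c_m|\le s\sigma_m)\le C_vs.\tag{11}$$

*Proof.* If $\mathbb E(Y'\mid Y)=0$, expanding the fourth power gives $\|Y+Y'\|_4^2\le\|Y\|_4^2+4\|Y'\|_4^2$. Let $I_m$ indicate $\{X_n\in B\}\cap\Omega_n\cap\dots\cap\Omega_{m-1}$, and put $u_m=\|I_me_m\|_4^2$. By (8) and Lemma 1,
$$\sqrt{u_{m+1}}\le\{(1-c\gamma_m)u_m+C\gamma_m^2/E_m\}^{1/2}+C\gamma_m^2E_m^{-1/2}.$$
Young's inequality gives $u_{m+1}\le(1-c'\gamma_m)u_m+C\gamma_m\sigma_m^2$, and (6) proves the moment bound. Almost-sure convergence follows from $\sum_m\sigma_m^4<\infty$ and (10).

For (11), take $n=\lfloor m/4\rfloor$. On $\mathcal E_n$, for $m/2\le j<m$,
$$e_{j+1}=(I-\gamma_jG)e_j-\gamma_jE_j^{-1/2}N_j(X_j)+\gamma_j\rho_j,$$
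where
$$\|\rho_j\|\le C(\gamma_j+\|e_j\|)\|e_j\|+E_j^{-1/2}\|\widetilde N_j(X_j)-N_j(X_j)\|.$$
Thus $\mathbb E(\mathbf 1_{\mathcal E_n}\|\rho_j\|)=o(\sigma_m)$, uniformly in $j$. The variables $I_j\{N_j(X_j)-N_j(x^\star)\}$ are martingale differences whose second moments tend uniformly to zero.

Put $\Pi_j=\prod_{i=j+1}^{m-1}(I-\gamma_iG)$, so that $\|\Pi_j\|\le e^{-c\gamma_m(m-1-j)}$. Iteration gives
$$e_m=-\sum_{m/2\le j<m}\gamma_jE_j^{-1/2}\Pi_jN_j(x^\star)+o_{\mathbb P}(\sigma_m).$$
The summands are independent. For the last $\lfloor1/\gamma_m\rfloor$ of them, the singular values of $\Pi_j$ are bounded below. The variance in direction $v$ is therefore at least $c\sigma_m^2$. The sum of third absolute moments is $O(\sqrt{\gamma_m}\,\sigma_m^3)$. The Berry–Esseen theorem proves (11). ∎

The next two lemmas use a mixture representation. Independently give each sample of client $k_j$ the label $j$ with probability $\varrho/d$, and in that case generate it as $T_j(U,W_j)$. Draw unlabelled samples from the remaining part of $\mathcal P_k$. Assumption 2 permits this even when several $k_j$ coincide.

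Let $\mathcal I_j$ be the set of samples with label $j$ in the round, and put $n_j=|\mathcal I_j|$. Except with negligible probability, $cE\le n_j\le E$ for all $j$.

**Lemma 3 (Removing the local trajectories).** *Uniformly in $x\in B$, the laws of $\widetilde N_m(x)$ and $N_m(x)$ are within Hellinger distance $C\gamma_m$.*

*Proof.* We express both variables as functions of one $d$-dimensional Gaussian vector and compare the two functions.

*Step 1: Conditioning.* For each labelled sample, write its uniform variable as the standard normal distribution function evaluated at $\omega_i\sim N(0,1)$. Let $\varphi$ denote the standard normal density in the relevant dimension. Put
$$Z_j=n_j^{-1/2}\sum_{i\in\mathcal I_j}\omega_i,\qquad\omega_i^0=\omega_i-Z_j/\sqrt{n_j}.$$
Let $\mathcal G$ be generated by the labels, the auxiliary variables, the unlabelled samples and all $\omega_i^0$. Given $\mathcal G$, with all $n_j\ge1$, we have $Z=(Z_1,\dots,Z_d)\sim N(0,I_d)$. Replacing $Z$ by $z$ in the data defines $\mathcal G$-measurable functions with $N=\Psi(Z)$ and $\widetilde N=\widetilde\Psi(Z)$.

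For each sample, let $\bar L$ be the supremum of its gradient and Hessian norms over $\mathcal B$ and, if it is labelled, over $u$. This variable is $\mathcal G$-measurable, and Assumption 2 gives $\bar L\le L_k(\xi)+C$. Define
$$c_j=(En_j)^{-1/2}\sum_{i\in\mathcal I_j}\varphi(\omega_i^0).$$
Let $\mathcal A\in\mathcal G$ be the event that $n_j\ge cE$ and $c_j\ge c$ for all $j$, and that each client's average of $\bar L$ is at most $M+C$. Its complement has negligible probability. For $c_j$, this follows from Hoeffding's inequality and $|\varphi(\omega_i^0)-\varphi(\omega_i)|\le|Z_j|/\sqrt{n_j}$.

*Step 2: Derivatives.* Work on $\mathcal A$. We have
$$\partial_j\Psi=(En_j)^{-1/2}\sum_{i\in\mathcal I_j}\varphi(\omega_i)\,\partial_uh_j(x,u_i,w_i).$$
Thus column $j$ of $\nabla\Psi(0)$ is $c_j$ times a convex combination of values of $\partial_uh_j$. Using (1) and differentiating once more,
$$\|\nabla\Psi(0)\|+\|\nabla\Psi(0)^{-1}\|\le C,\qquad\sup_z\|\nabla^2\Psi(z)\|\le CE^{-1/2}.\tag{12}$$

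For every $z$, the local iterates remain within $C\gamma$ of $x$. Differentiating their recursion gives
$$\|\partial_jx^k_t\|\le Ce^{C\gamma}\eta\sqrt{n_j}\le C\eta\sqrt E.$$
Writing $x_i$ for the local iterate at which sample $i$ is used,
$$\begin{aligned}\partial_j\widetilde\Psi-\partial_j\Psi={}&E^{-1/2}\sum_{t,k}p_k\nabla^2f_k(x^k_t;\xi_t^k)\,\partial_jx^k_t\\&+(En_j)^{-1/2}\sum_{i\in\mathcal I_j}\varphi(\omega_i)\{\partial_uh_j(x_i,u_i,w_i)-\partial_uh_j(x,u_i,w_i)\}.\end{aligned}$$
Both terms are $O(\gamma)$, so
$$\sup_z\|\nabla\widetilde\Psi(z)-\nabla\Psi(z)\|\le C\gamma.\tag{13}$$

Put $\delta=\gamma+\|\widetilde\Psi(0)-\Psi(0)\|$. By (13), $\delta\le\|\widetilde N-N\|+C\gamma(1+\|Z\|)$. Hence (9) gives
$$\mathbb E(\mathbf 1_{\mathcal A\cap\Omega}\delta^4)\le C\gamma^4.\tag{14}$$
By Markov's inequality, $\mathcal A'=\mathcal A\cap\{\delta\le\sqrt\gamma\}\in\mathcal G$ has probability at least $1-C\gamma^2$.

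*Step 3: Change of variables.* Condition on $\mathcal G$ within $\mathcal A'$. Put $\ell=\log m$, and let $D_s$ be the ball of radius $s$ about zero. By (12), the derivative of $\nabla\Psi(0)^{-1}\Psi$ is $I+o(1)$ on $D_{2\ell}$. Thus $\Psi$ is a diffeomorphism there, and its image contains a neighborhood of $\Psi(D_\ell)$ of fixed width.

Since $\delta\ell^2\to0$, the map $\chi=\Psi^{-1}\circ\widetilde\Psi$ is defined on $D_\ell$. Equations (12) and (13) give
$$\|\chi(z)-z\|+\|\nabla\chi(z)-I\|\le C\delta(1+\|z\|).$$
Consequently, $\chi$ is injective and $\chi(D_{\ell-2})\subset D_{\ell-1}\subset\chi(D_\ell)$. On $\{Z\in D_\ell\}$, the density of $\chi(Z)$ at $y=\chi(z)\in D_{\ell-1}$ is
$$\frac{\varphi(z)}{|\det\nabla\chi(z)|}=\varphi(y)\big\{1+O\big(\delta(1+\|y\|)^2\big)\big\}.$$
Up to negligible masses, the conditional laws of $\widetilde N$ and $N$ are the images under $\Psi$ of this density and of $\varphi$, both restricted to $D_{\ell-1}$. Their squared Hellinger distance is therefore at most $C\delta^2$ plus a negligible term. Convexity, (14) and the bound on $\mathbb P(\mathcal A')$ finish the proof. ∎

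**Lemma 4 (One-round comparison).** *Consider two federations with the same minimizer. For $x,y\in B$, put $\Theta=\|\theta_m(x)-\theta'_m(y)\|$. Then*
$$c\min(1,\Theta)-C\gamma_m\le H(P_m(x),P'_m(y))\le C(\Theta+\gamma_m).$$

*Proof.* By (8) and Lemma 3, it suffices to compare $Y=\theta_1+N$ with $Y'=\theta_1'+N'$. Translate both so that $\theta_1=0$.

*Lower bound.* Cauchy–Schwarz gives, for any function $u$,
$$|\mathbb Eu(Y)-\mathbb Eu(Y')|\le2H(Y,Y')\{\mathbb Eu(Y)^2+\mathbb Eu(Y')^2\}^{1/2}.$$
Linear functions show that either $H(Y,Y')\ge c$ or $\|\theta_1'\|\le1$. In the second case, apply the inequality to all monomials of degree at most $R$. Cumulants are polynomials in moments, so
$$H(Y,Y')\ge c\min(1,\|\theta-\theta'\|).\tag{15}$$
This argument uses only bounded centered moments of order $2R$.

*Upper bound.* We may assume $\Theta\le1$. Define the Edgeworth function $q_\theta$ by its Fourier transform:
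$$\widehat q_\theta(s)=e^{is^\top\theta_1-s^\top\theta_2s/2}\sum_{j=0}^R\frac{Q(s)^j}{j!},\qquad Q(s)=\sum_{r=3}^R\frac{\langle\theta_r,(is)^{\otimes r}\rangle}{r!}.$$
For $\|s\|\le\log m$, Taylor expansion of the cumulant function gives
$$|\mathbb Ee^{is^\top Y}-\widehat q_\theta(s)|\le CE^{-(R-1)/2}(1+\|s\|)^Ce^{-c\|s\|^2}.$$
For $\|s\|\le c\sqrt E$, bounded third moments and $\kappa_2\succeq S/2$ give $|\mathbb Ee^{is^\top Y}|\le e^{-c\|s\|^2}$.

For larger $s$, restrict to the event $\mathcal J=\{\min_jn_j\ge cE\}$. Form $\lfloor cE\rfloor$ disjoint groups, each with one sample of every label. Given the labels and auxiliary variables, the group sums $\sum_jh_j(x,U_j,w_j)$ are independent. By (1), each has density at most $C$ and support of diameter at most $C$.

By Plancherel's identity, the characteristic function $\chi_0$ of such a sum $Y_0$ satisfies $\int|\chi_0|^2\le C$. It also satisfies $\sup_{\|s\|\ge c}|\chi_0(s)|\le1-c'$. Indeed, $s^\top Y_0$ lies within $\delta$ of any given phase modulo $2\pi$ with probability at most $C\delta(1+1/\|s\|)$. It follows that
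$$\int_{\|s\|\ge c\sqrt E}|\mathbb E(\mathbf 1_{\mathcal J}e^{is^\top Y})|\,ds\le CE^{d/2}(1-c')^{cE-3},$$
which is negligible, as is $\mathbb P(\mathcal J^c)$.

Fourier inversion now shows that the law of $Y$ on $\mathcal J$ has a density within $Cm^{-3}$ of $q_\theta$, uniformly. Let $D$ be the ball of radius $\log m$ about zero. On $D$, the function $q_\theta$ is the $N(\theta_1,\theta_2)$ density multiplied by a polynomial equal to $1+o(1)$. Its integral over $D$ differs negligibly from one. Hence the law of $Y$ is within $O(m^{-2})$ of $q_\theta\mathbf 1_D$ in total variation. The same holds for $Y'$.

The Gaussian lower bound on $q_\vartheta$ over $D$ holds for all $\vartheta$ on the segment from $\theta$ to $\theta'$. Each derivative $\partial_\vartheta q_\vartheta$ is the corresponding Gaussian density times a polynomial with bounded coefficients. Therefore $\int_D\|\partial_\vartheta q_\vartheta\|^2/q_\vartheta\le C$. Integrating along the segment gives
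$$\|\sqrt{q_\theta}-\sqrt{q_{\theta'}}\|_{L^2(D)}\le C\Theta.$$
Thus $H(Y,Y')\le C(\Theta+1/m)\le C(\Theta+\gamma_m)$. ∎

The final lemma is classical; see Jacod & Shiryaev (2003, Chapters IV–V). We include a proof of the form needed here.

**Lemma 5 (Hellinger sums).** *Let $P$ and $Q$ be laws of sequences, specified by conditional kernels. Let $a_m$ be the squared Hellinger distance between their $m$th kernels at a given past, and put $A=\sum_ma_m$.*

*(a) If the initial laws agree, then $\mathrm{TV}(P,Q)\le10\{\mathbb E_P\min(A,1)\}^{1/2}$.*

*(b) If $A=\infty$ $P$-almost surely, then $\mathrm{TV}(P,Q)=1$.*

*Proof.* Work at a finite horizon, with densities $p$ and $q$, and then let the horizon increase. The measure $\sqrt{pq}$ factors into kernels of masses $1-a_m$.

For (a), put $s^2=\mathbb E_P\min(A,1)$, and first suppose that $A\le1/2$ everywhere. Then $\int\prod_m(1-a_m)^{-1}\sqrt{pq}=1$, and the product is at most $1+2A$. Writing $H=H(P,Q)$,
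$$H^2\le2\int A\sqrt{pq}\le2\mathbb E_PA+2\sqrt{2\mathbb E_PA^2}\,H\le2s^2+2sH.$$
This gives $\mathrm{TV}(P,Q)\le4s$.

In general, let $\widetilde Q$ use the kernels of $Q$ while the running sum, including the current term, is at most $1/2$, and those of $P$ afterwards. Then $\mathrm{TV}(P,\widetilde Q)\le4s$, and
$$\mathrm{TV}(\widetilde Q,Q)\le\widetilde Q(A>1/2)\le2s^2+4s.$$
Adding the two bounds proves (a).

For (b), the inequality $e^a(1-a)\le1$ gives $\int e^A\sqrt{pq}\le1$. Hence $1-\mathrm{TV}(P,Q)\le P(A\le u)+e^{-u}$. Let the horizon and then $u$ tend to infinity. ∎

### A.4 Proofs of main results

**Proof of Theorem 1.** Different minimizers give separation by Lemma 2, so suppose that they agree. Put
$$D_{1,m}=F_m-F'_m,\qquad D_{r,m}=\kappa_r-\kappa_r'\ \ (r\ge2),\qquad J_r=\nabla\kappa_r(x^\star)-\nabla\kappa_r'(x^\star).$$
For $X_m\in B$,
$$\Theta_m^2:=\|\theta_m(X_m)-\theta_m'(X_m)\|^2=\sum_{r=1}^RE_m^{2-r}\|D_{r,m}(X_m)\|^2.$$
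The cumulants are $C^2$ by Assumption 1. Together with (7), this gives
$$D_{r,m}(X_m)=D_{r,m}(\mu_m)+J_re_m+\rho_{r,m},\qquad\|\rho_{r,m}\|\le C(\gamma_m+\|e_m\|)\|e_m\|.\tag{16}$$
For $r\ge2$, we also have $D_{r,m}(\mu_m)=D_{r,m}(x^\star)+O(\gamma_m)$. Lemma 2 yields, for $m\ge2n$,
$$\mathbb E(\mathbf 1_{\mathcal E_n}E_m\|\rho_{r,m}\|^2)\le C\gamma_m^2,\qquad\mathbb E(\mathbf 1_{\mathcal E_n}\Theta_m^2)\le C\Delta_m.\tag{17}$$

*Merging.* Conditions 1–3 say exactly that $\sum_m\Delta_m<\infty$. Let $Y$ start at $Y_{2n}=X_{2n}$ and then follow the kernels $P'_m$. Lemmas 4 and 5(a), with (17), give
$$\mathrm{TV}\big((X_m)_{m\ge2n},(Y_m)_{m\ge2n}\big)^2\le C\Big\{\mathbb P(\mathcal E_n^c)+\sum_{m\ge2n}\Delta_m\Big\}.$$

Now run $Y$ and $X'$ with the same samples in rounds $2n,\dots,3n-1$. By Lemma 1, both $Y_{3n}$ and $X'_{3n}$ lie in $B$, at negligible distance, except with probability at most
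$$\mathbb P(X_n\notin B)+\mathbb P(X_n'\notin B)+C\gamma_n^2.$$
The Lipschitz constant of $\theta_m'$ on $B$ is $O(\sqrt{E_m}/\gamma_m)$, which grows only polynomially. Apply Lemma 4 to the second federation and itself. The laws of $Y_{3n+1}$ and $X'_{3n+1}$ then differ in total variation by at most $C\gamma_n$ plus the exceptional probability.

By the Markov property, the same bound holds for their entire futures. The triangle inequality and (10) prove (3), and hence merging.

*Separation.* It suffices to prove $\sum_m\Theta_m^2=\infty$ almost surely. Since $\sum_m\gamma_m^2<\infty$, Lemma 4 then makes the Hellinger sum diverge from every starting round, and Lemma 5(b) applies.

If condition 1 fails at order $r$, then $\|D_{r,m}(X_m)\|$ has a positive limit and $\sum_mE_m^{2-r}=\infty$. The sum diverges.

If condition 2 fails at order $r$, choose a scalar component $\psi_m$ of $D_{r,m}$ for which the corresponding row of $J_r$ is nonzero. Put $V_m=\mathbf 1\{X_m\in B\}\psi_m(X_m)^2/\sigma_m^2$. The remainder in (16) is $o_{\mathbb P}(\sigma_m)$, so (11) gives
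$$\lim_{s\downarrow0}\limsup_m\mathbb P(V_m\le s)=0.$$
Hence $\liminf_m\mathbb E(\mathbf 1_{\mathcal A}V_m)>0$ for every event $\mathcal A$ of positive probability. The weights $b_m=E_m^{2-r}\sigma_m^2=\gamma_mE_m^{1-r}$ have infinite sum. If $\mathcal A=\{\sum_mb_mV_m\le u\}$ had positive probability for some finite $u$, we would obtain
$$u\ge\sum_mb_m\mathbb E(\mathbf 1_{\mathcal A}V_m)=\infty.$$
Thus $\sum_mb_mV_m=\infty$ almost surely, and $\Theta_m^2\ge b_mV_m$.

Finally, suppose that only condition 3 fails. Then $J_1=0$, and (17) gives $\sum_mE_m\|\rho_{1,m}\|^2<\infty$ almost surely. By (16), $\sum_mE_m\|D_{1,m}(X_m)\|^2=\infty$. ∎

**Proof of Corollary 1.** The centralized federation satisfies Assumptions 1 and 2, once the other clients' samples are included in $W_j$. It has the same cumulant functions as $X$, and its noiseless trajectory is constantly $x^\star$.

Apply Theorem 1 with it as the first federation. Then $\Delta_m=\gamma_m^2+E_m\|F_m(x^\star)\|^2$, where $F_m$ belongs to $X$. By (7), $F_m(x^\star)=-\gamma_m\{\beta+o(1)\}/2$. This proves the criteria. Under (2), the upper bound follows from (3), since $\gamma_n\le Cw_n$ and $w_{\lfloor n/4\rfloor}\le Cw_n$.

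For the lower bound, let $v$ be a small positive multiple of $\beta$, chosen so that $\mathbb E\cos(v^\top N_m(x))\ge1/2$ on $B$. After shrinking $B$, (7) gives
$$\big|\sqrt{E_m}\,v^\top\{F_m(x)-F^{\rm c}_m(x)\}\big|\asymp\sqrt{E_m}\,\gamma_m\longrightarrow0$$
uniformly on $B$. Define
$$u_m(x,y)=\sin\big(\sqrt{E_m}\,\gamma_m^{-1}v^\top\{\Phi^{\rm c}_m(x)-y\}\big).$$
Let $\bar u_m(x)$ and $\bar u_m^{\rm c}(x)$ be its means under the two transition laws from $x$. Lemma 3 replaces the noise in both means by the same $N_m(x)$, at cost $O(\gamma_m)$. Taylor expansion of the sine then gives
$$|\bar u_m(x)-\bar u^{\rm c}_m(x)|\ge2\delta_m,\qquad\delta_m=c\sqrt{E_m}\,\gamma_m.$$

Given an observed path $(x_m)_{m\ge n}$, generate independent signs $\zeta_m$ with means
$$\delta_m\frac{u_m(x_m,x_{m+1})-\bar u^{\rm c}_m(x_m)}{\bar u_m(x_m)-\bar u_m^{\rm c}(x_m)}\in[-1,1],$$
using mean zero when $x_m\notin B$. Under centralized SGD, each sign has conditional mean zero given the past, so the signs are independent and fair. Under Local SGD, the conditional mean is $\delta_m$ whenever $X_m\in B$. Their law is therefore within $\mathbb P(\mathcal E_n^c)$ of that of independent signs with means $\delta_m$.

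Put $s^2=\sum_{m\ge n}\delta_m^2\asymp w_n$. The likelihood ratio of the two product laws is
$$\prod_m(1+\delta_m\zeta_m)=1+\sum_m\delta_m\zeta_m+\rho.$$
Under fair signs, $\mathbb E\rho^2\le e^{s^2}-1-s^2\le s^4$. Khintchine's inequality gives $\mathbb E|\sum_m\delta_m\zeta_m|\ge s/\sqrt3$. Therefore
$$\mathrm{TV}_n\ge\tfrac12(s/\sqrt3-s^2)-\mathbb P(\mathcal E_n^c)\ge c\sqrt{w_n},$$
because $\mathbb P(\mathcal E_n^c)=O(\gamma_n)=O(w_n)$. ∎

**Proof of Corollary 2.** For (a), repeat the merging argument of Theorem 1 with $X'=X^{\rm g}$, taking
$$F'_m(x)=F_m(\mu_m)+G(x-\mu_m),\qquad\kappa_2'\equiv S,\qquad\kappa_r'\equiv0\quad(r\ge3).$$
Recursion (5) has every property of the second sequence used in that argument. Its round maps contract and preserve $B$ except with negligible probability. It satisfies (2), and $\nabla F_m'=G$. Its normalized transition density is exactly $q_{\theta'}$, so Lemma 4 applies. Here $\Delta_m\le C(\gamma_m^2+E_m^{-1})$, and (3) proves both assertions.

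For (b), suppose that $X$ merges with a Gaussian sequence $Y$ with means $\nu_m$. Each $Y_m$ is symmetric about $\nu_m$, and $Y_m\to x^\star$ in probability, so $\nu_m\to x^\star$. The sequences $Y$ and $2\nu-Y$ have the same law. By the triangle inequality, $X$ merges with its reflection $2\nu-X$.

The reflection is a Markov chain. By (8) and Lemma 3, its normalized transition from $x$ is within Hellinger distance $C\gamma_m$ of a translate of $-N_m(2\nu_m-x)$. The third cumulant of this variable is $-E_m^{-1/2}\kappa_3(2\nu_m-x)$. For $x$ near $x^\star$, (15) therefore bounds the distance between the original and reflected kernels below by
$$cE_m^{-1/2}\|\kappa_3(x)+\kappa_3(2\nu_m-x)\|-C\gamma_m.$$
At $x=X_m$, the norm converges almost surely to $2\|\kappa_3(x^\star)\|>0$. Since $v_\infty=\infty$ and $\sum_m\gamma_m^2<\infty$, Lemma 5(b) shows that $X$ and its reflection separate. This is a contradiction. ∎

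**Proof of Proposition 1.** Take $X_n$ and the subsequent gradient vectors $(g^k_t)_{k\le K}$ as the observed sequence. From any such history, reconstruct $x^k_t$ by the Local SGD recursion and put $\bar x_t=\sum_kp_kx^k_t$. Then
$$\bar x_{t+1}=\bar x_t-\eta_m\sum_kp_kg^k_t.$$
Both algorithms therefore release the same function $(\bar x_{t_m})_{m\ge n}$ of the history. Their conditional gradient laws are $\bigotimes_k\mathcal L_k(x^k_t)$ and $\bigotimes_k\mathcal L_k(\bar x_t)$, respectively.

Under Local SGD, Minkowski's inequality gives $\|x^k_t-\bar x_t\|_2\le2M_0\gamma_m$. The expected Hellinger sum is thus at most $4KL_0^2M_0^2w_n$. Lemma 5(a) completes the proof. ∎
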